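# Sharp Thresholds for Exact Class Recovery in Mixtures of Functional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of concurrent functional linear models are used to sort subjects into classes with different dynamic relationships. We determine how many equally spaced time points are needed to classify all $n$ subjects correctly as $n\to\infty$. The coefficient functions are fixed and smooth. The covariates, trajectory effects and measurement errors are Gaussian, and the class mean curves satisfy a condition that keeps them from separating the classes by themselves. Let the covariates have smoothness $H$, and let the classes share a trajectory covariance of smoothness $r$. There is a sharp threshold, with an explicit constant, of order $(\log n)^{2H+1}$ if $H\le r$ and of order $(\log n)^{(2r+1)/(2r+1-2H)}$ if $r<H<r+1/2$. For Matérn-type trajectories, a power of $n$ is necessary at $H=r+1/2$, and beyond that no number of time points suffices. Sharp thresholds are also given for covariances whose local roughness differs between classes. The thresholds are attained with unknown parameters. When the trajectories are smoother than the covariates, a simple detrending procedure attains the threshold and finds the number of classes, even if the trajectories are non-Gaussian and depend on the covariates.

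**Keywords:** Mixtures of functional linear regressions; Exact recovery; Chernoff information; Small ball probability; Latent groups; Oracle property.

## 1. Introduction

Samples of curves often contain subpopulations whose membership is not recorded. Ramsay and Silverman (2005) give the general background on functional data. James and Sugar (2003) and Huang et al. (2014) cluster curves with mixtures of Gaussian processes. Chamroukhi and Nguyen (2019) and Xiang et al. (2019) review later work.

When each response curve comes with a covariate curve, Wang et al. (2016) proposed the mixture of concurrent functional linear models (FLMs). In class $c$,

$$y(t)=\alpha_c(t)+Z(t)^T\beta_c(t)+\zeta_c(t)+e(t),\qquad t\in[0,1],\tag{1.1}$$

where $\zeta_c$ is a random trajectory effect and $e$ is measurement error. They proved identifiability, proposed two EM-type procedures, and left the asymptotic theory open.

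Their motivation was to assign each of 175 countries to one development path, using 26 yearly values of CO₂ emission and GDP. This raises a question that precedes the choice of algorithm. With $n$ subjects, how many time points $N$ are needed before every subject can be assigned correctly?

Three lines of work are close to this question. For latent groups in panel data, Bonhomme and Manresa (2015), Vogt and Linton (2017) and Su et al. (2019) give sufficient conditions under weak serial dependence, which excludes curves sampled ever more finely. For isotropic Gaussian mixtures, Ndaoud (2022) and Chen and Yang (2021) find sharp thresholds, and Chen and Zhang (2024) obtain optimal error exponents with anisotropic covariances. For fully observed curves, Delaigle and Hall (2012), Berrendero et al. (2018) and Delaigle et al. (2019) explain when perfect classification or clustering is possible. To our knowledge, no sharp sampling threshold is available for (1.1).

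Experience with Gaussian mixtures suggests that $N$ of order $\log n$ should suffice. We show that it does not. For instance, suppose the covariate is a Brownian motion, the trajectory effects are smoother, and the conditions of Section 2.1 hold. The threshold for two classes is then

$$N^*=\frac{16\,\sigma^2\log^2 n}{\big(\int_0^1|\beta_1-\beta_2|\big)^2},\tag{1.2}$$

where $\sigma^2$ is the error variance. The logarithm is squared, and the slopes enter through their $L^1$ distance. Informally, a large sample contains a few subjects whose covariate curves hardly move, and their slopes are nearly invisible.

In this article, we find the threshold and its constant as functions of the roughness of the covariates and trajectories (Theorem 1). We locate the point at which recovery breaks down (Theorem 2). For rough covariates, we attain the threshold with arbitrary smooth subject-specific trends (Theorem 3). Asymptotically normal estimators of the proportions and coefficients follow.

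Several ingredients are classical. Error exponents by exponential tilting go back to Chernoff (1952). Kakizawa et al. (1998) and Sakiyama and Taniguchi (2004) use spectral discrimination measures for long time series. Our Lemma 2(a) is a discrete version, for sums of weighted processes, of the eigenvalue law of Widom (1963). Such laws underlie weighted small ball asymptotics (Nazarov and Nikitin, 2005). The effective sample size $N^{1/(2H+1)}$ appears in Gloter and Hoffmann (2007). The half-derivative boundary reflects the criterion of Driscoll (1973) for paths to lie in a reproducing kernel Hilbert space (RKHS).

Section 2 states the thresholds and the procedure. Section 3 treats model selection and inference, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Exact Recovery in Mixtures of Functional Linear Models

### 2.1. Model Specification and Thresholds

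There are $n$ independent subjects. Subject $i$ has a latent class $\mathcal C_i$, with $P(\mathcal C_i=c)=\pi_c>0$ for $c=1,\dots,C$, where $C\ge2$. Its response (1.1) and its $p$-dimensional covariate are observed at $t_j=j/N$, $1\le j\le N$. We allow any real $N\ge1$, so that a thinned grid has the same form.

The errors $e_{ij}$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and $\zeta_c$ is a centred Gaussian process with covariance $\Gamma_c$. The class, the covariate, the processes $\zeta_c$ and the errors are independent. All parameters are fixed, while $N$ may depend on $n$. *Exact recovery* means that all $n$ labels are correct up to one permutation. *Smooth* means $C^\infty$.

**Definition 1.** *A Gaussian process $U$ on $[0,1]$ has index $H\in(0,\infty)$ and intensity $\kappa(t)=\Upsilon(t)\Upsilon(t)^T$ if $U=\Upsilon U^\circ+V$, where $(U^\circ,V)$ is jointly Gaussian and:*

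- *$\Upsilon$ is a smooth function with values in the invertible matrices;*
- *$V$ has a smooth mean and covariance;*
- *the coordinates of $U^\circ$ are independent and centred, with covariance $(2\pi)^{-1}\int e^{i\omega(s-t)}f(\omega)\,d\omega$, where $f$ is even, continuous and positive, and $|\omega|^{2H+1}f(\omega)\to1$ as $|\omega|\to\infty$.*

*If $U=V$, the index is $\infty$ and the intensity is $0$.*

Matérn processes and fractional Brownian motions qualify, with their usual smoothness parameter as index. For the latter, the low frequencies and the constant that pins the process at zero go into $V$. Standard Brownian motion has $H=1/2$ and $\kappa=1$.

For classes $c\ne d$, put $\Delta=\beta_c-\beta_d$. We assume:

**(C1)** $Z$ has finite index $H$ and intensity $\kappa$. Each $\zeta_c$ has index $r_c\in(0,\infty]$ and intensity $\kappa_c$.

**(C2)** All $\alpha_c$ and $\beta_c$ are smooth, and $\Delta\not\equiv0$ for every pair.

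**(C3)** For every pair, the mean difference $\mu=\alpha_c-\alpha_d+(EZ)^T\Delta$ belongs to the RKHS of $\Gamma_c+\Gamma_d+\operatorname{Cov}(Z^T\Delta)$.

**(C4)** Call a pair *tied* if $r_c=r_d<H$ and $\kappa_c\equiv\kappa_d$. The two trajectory effects of a tied pair have the same $f$ in Definition 1.

Slopes may cross, or agree on subintervals. Condition (C3) keeps the mean curves from separating the classes by themselves. It holds if $\mu=0$. It also holds if one of the two trajectory effects has finite index and $V=0$, since its RKHS then contains all smooth functions.

Each pair has an exponent $\theta$ and a function $\Psi$ on $[0,1]$. Let $s(t)=\Delta(t)^T\kappa(t)\Delta(t)$.

For an untied pair, let $h=\min(H,r_c,r_d)$ and $\theta=1/(2h+1)$. Keep only the roughest terms by setting $\bar s=s\,1\{H=h\}$ and $\bar\kappa_c=\kappa_c1\{r_c=h\}$. Define

$$\Psi(\lambda)=\frac1{2\sin\pi\theta}\int_0^1\Big[\{(1-\lambda)\bar\kappa_c+\lambda\bar\kappa_d+\lambda(1-\lambda)\bar s\}^\theta-(1-\lambda)\bar\kappa_c^\theta-\lambda\bar\kappa_d^\theta\Big]dt.\tag{2.1}$$

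For a tied pair with common index $r>H-1/2$, let $\theta=1-2H/(2r+1)$ and

$$\Psi(\lambda)=\frac{\lambda(1-\lambda)}{2(2r+1)\sin\pi\theta}\int_0^1s\,\kappa_c^{\theta-1}\,dt.\tag{2.2}$$

In both cases let $A=\max_\lambda\Psi(\lambda)$. This number is positive; for (2.1), use that $x^\theta$ is strictly increasing and strictly concave. Writing the pair as a subscript, put

$$\mathcal E(N)=\min_{c\ne d}A_{cd}\Big(\frac N{\sigma^2}\Big)^{\theta_{cd}},\qquad N^*=\sigma^2\max_{c\ne d}\Big(\frac{\log n}{A_{cd}}\Big)^{1/\theta_{cd}}.$$

Let $R_N$ be the Bayes probability of misclassifying one subject when all parameters are known.

**Theorem 1.** *Assume (C1)–(C4), and that $H<r_c+1/2$ for every tied pair. Fix $\varepsilon\in(0,1)$.*

*(a) As $N\to\infty$, $R_N=\exp\{-(1+o(1))\mathcal E(N)\}$.*

*(b) If $N\le(1-\varepsilon)N^*$, the probability of exact recovery tends to zero for every procedure, even one that knows the parameters.*

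*(c) There is a polynomial-time procedure, using only the data and $C$, whose probability of exact recovery tends to one whenever $N\ge(1+\varepsilon)N^*$.*

The procedure in (c) applies the Gaussian mixture algorithm of Moitra and Valiant (2010) and then classifies by plug-in. It shows that unknown parameters do not move the threshold, but it is not meant for practical use.

The next result shows that the restriction on tied pairs cannot be dropped.

**Theorem 2.** *Assume (C1) and (C2). Suppose that classes $c\neq d$ share a trajectory covariance of finite index $r$, with $V=0$ in Definition 1.*

*(a) Let $H=r+1/2$ and*
$$A=\frac1{8\pi(2r+1)}\int_0^1\frac{s(t)}{\kappa_c(t)}\,dt.$$
*Then $R_N\ge N^{-A+o(1)}$, with equality if $C=2$. If $N\le n^{(1-\varepsilon)/A}$ for a fixed $\varepsilon>0$, the probability of exact recovery tends to zero for every procedure.*

*(b) Let $H>r+1/2$. Then $\inf_NR_N>0$, and the probability of exact recovery tends to zero for every procedure and every sequence $N$.*

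### 2.2. Estimation Procedure

If every $r_c$ exceeds $H$, the trajectory covariances drop out of (2.1), and $N^*$ equals

$$N^\circ=4\sigma^2\left(\frac{2\sin(\pi\theta)\,\log n}{\min_{c\ne d}\int_0^1s_{cd}^{\,\theta}}\right)^{2H+1},\qquad\theta=\frac1{2H+1}.\tag{2.3}$$

This case includes the smooth trajectory covariances considered by Wang et al. (2016). Here the trajectories need not be modelled at all.

The procedure below borrows from their second procedure the idea of projecting out the trajectory effect, but lets the number of removed directions grow. Clustering individual fits follows Vogt and Linton (2017), and the last step is a Lloyd update (see Lu and Zhou, 2016).

Set $L=\lceil\log\log n\rceil$ and $M=\lceil L^{-2}\log n\rceil$. Identify functions with their vectors of grid values, and write $|\cdot|$ for the Euclidean norm. Let $P$ be the orthogonal projection that removes polynomials of degree less than $M$.

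**Estimation procedure (Detrended Classification)**

1. *Individual fits.* For each $i$, let $\hat\gamma_i$ minimize $|P(y_i-Z_i^T\gamma)|$ over $\mathbb R^p$-valued polynomials $\gamma$ of degree less than $L$.
2. *Radii.* For each $i$, find the radius of the smallest closed sup-norm ball about $\hat\gamma_i$ that contains at least $n/L$ of the $n$ fits.
3. *Centres.* Among the remaining subjects, take one with the smallest radius and record its fit as a centre. Set aside all subjects whose fits are within $1/L$ of this centre. Repeat until fewer than $n/L$ subjects remain. Call the centres $\hat\beta_1,\dots,\hat\beta_{\hat C}$.
4. *Classification.* Assign each of the $n$ subjects to the class $d$ that minimizes $|P(y_i-Z_i^T\hat\beta_d)|$.

The procedure does not use $C$, $H$, $\sigma$ or any covariance function. We analyse it in the wider model

$$y_{ij}=Z_i(t_j)^T\beta_{\mathcal C_i}(t_j)+g_i(t_j)+e_{ij}.\tag{2.4}$$

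**Theorem 3.** *In (2.4), let the $Z_i$ have a common law as in (C1), and let the slopes satisfy (C2). The covariates, labels and trends $g_i$ may depend on one another in any way, within and across subjects. Let the errors be independent $N(0,\sigma^2)$, and independent of all of these. Suppose that each class contains at least a fixed positive fraction of the subjects with probability tending to one, and that for some $r>H$,*

$$\max_iN^{-1/2}|Pg_i|=O_p(M^{-r}).\tag{2.5}$$

*If $N\ge(1+\varepsilon)N^\circ$ for a fixed $\varepsilon>0$, then with probability tending to one, $\hat C=C$ and recovery is exact.*

By Jackson's theorem, (2.5) holds for arbitrary trends in a fixed Hölder ball of order greater than $H$. By Lemma 4, it also holds in model (1.1) when every $r_c>H$. Theorem 1(b) therefore shows that the constant in (2.3) cannot be improved over this class of models.

## 3. Model Selection and Inference

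### 3.1. Model Selection

Under its assumptions, Theorem 3 selects the number of components consistently. The other choice to be made is how much of the trajectory effect to remove. Wang et al. (2016) either use working independence, in their E-step (2.7), or remove enough eigenfunctions to explain a fixed percentage of variation, in their E-step (2.18). Neither choice gives a vanishing error rate in general.

**Proposition 1.** *Assume (C1) and (C2), with $C=2$ and a common, strictly positive definite covariance operator $\Gamma$. Evaluate either E-step at the true parameters, using a fixed number of eigenfunctions and Riemann sums for the scores. Then the probability of favouring the wrong class stays bounded away from zero as $N\to\infty$.*

### 3.2. Model Inference

On the event of exact recovery, any estimator computed from the estimated classes equals its known-label version. For first-order inference, half of the exponent is enough.

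Let $X=(1,Z^T)^T$ and $\eta_c=(\alpha_c,\beta_c^T)^T$. Using the labels from Theorem 1(c), let $\hat\pi$ be the vector of class frequencies. Let $\hat\eta_c(t_j)$ be the least squares estimator at time $t_j$ within class $c$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\mathcal E(N)\ge(1/2+\varepsilon)\log n$. Let $t_j\to t$, with $E\{X(t)X(t)^T\}$ nonsingular. Then, after relabelling,*

$$\sqrt n(\hat\pi-\pi)\Rightarrow N\big(0,\operatorname{diag}(\pi)-\pi\pi^T\big),$$

$$\sqrt n\{\hat\eta_c(t_j)-\eta_c(t_j)\}\Rightarrow N\Big(0,\ \frac{\Gamma_c(t,t)+\sigma^2}{\pi_c}\,[E\{X(t)X(t)^T\}]^{-1}\Big).$$

## 4. Examples

Table 1 summarizes Theorems 1 and 2 for a common Matérn trajectory covariance. The scenarios that follow have two classes and one covariate, and assume (C2) and (C3).

Table 1: Time points needed for exact recovery.

| Covariate index $H$, trajectory index $r$ | Requirement on $N$ |
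|---|---|
| $H<r$ | sharp threshold of order $(\log n)^{2H+1}$, free of $\Gamma$ |
| $H=r$ | sharp threshold of order $(\log n)^{2H+1}$, depending on $\Gamma$ |
| $r<H<r+1/2$ | sharp threshold of order $(\log n)^{(2r+1)/(2r+1-2H)}$ |
| $H=r+1/2$ | at least a power of $n$ |
| $H>r+1/2$ | no $N$ suffices |

**Scenario 1.** Let $Z$ be standard Brownian motion and $r_1,r_2>1/2$. Then (2.3) becomes (1.2). Compressing a bump-shaped slope difference to a tenth of its duration, with its $L^2$ norm held fixed, multiplies the threshold by ten. Corollary 1 needs only slightly more than $N^*/4$ time points.

**Scenario 2.** Keep this covariate, and let both trajectory effects be stationary Ornstein–Uhlenbeck processes of intensity $\kappa_0$. Then

$$N^*=4\sigma^2\log^2n\Big/\Big[\int_0^1\big\{\sqrt{\kappa_0+\Delta^2/4}-\sqrt{\kappa_0}\big\}dt\Big]^2.$$

**Scenario 3.** Let $Z$ be Matérn with $H=3/2$. With a common stationary Ornstein–Uhlenbeck trajectory covariance, exact recovery is impossible. If the two Ornstein–Uhlenbeck intensities differ, the threshold has order $\log^2n$. Class-specific covariances can thus decide whether the problem is solvable at all.

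## 5. Concluding Remarks

The number of time points needed to recover the classes of a mixture of FLMs is governed by the local roughness of the covariates and trajectories. We obtained the sharp threshold, located its breakdown, and attained it without a trajectory model when the covariates are the rougher of the two.

The results are first-order asymptotics for Gaussian covariates on a regular grid. They give no finite-sample guarantee for a data set of the size of the CO₂-GDP panel. Proposition 1 concerns the E-steps of Wang et al. (2016) at the true parameters, and does not describe the limits of their iterations. We have not determined whether the lower bound in Theorem 2(a) is attainable with unknown parameters.

## Appendix

Covariance functions are identified with their matrices on the grid, and $\|\cdot\|$ is the operator norm. Constants $K$, and those implicit in $\lesssim$, do not depend on $n$ or $N$. The integer $q$ may be taken arbitrarily large.

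A density $f$ as in Definition 1 is said to have *exponent* $a=2H+1>1$. Since $f\asymp(1+|\omega|)^{-a}$,

$$\{f(\omega+x)/f(\omega)\}^{\pm1}\lesssim(1+|x|)^a,\qquad f(\omega+x)/f(\omega)\to1\ \text{ as }|\omega|\to\infty.\tag{A.1}$$

For a real function $w$, let $w_\omega$ be the vector $(w(t_j)e^{i\omega t_j})_j$. The covariance matrix of $wU^\circ$ is

$$\Sigma[w,f]=\frac1{2\pi}\int f(\omega)\,w_\omega w_\omega^*\,d\omega.$$

On any interval $F$ of length $2\pi N$, Parseval's identity gives

$$\frac1{2\pi}\int_F|u^*w_\omega|^2d\omega\le N\|w\|_\infty^2|u|^2.\tag{A.2}$$

Let $f^\Omega=f\,1\{|\omega|>\Omega\}$, with $1\le\Omega\le N$. Covering the line by such intervals for the norm, and integrating directly for the trace, gives

$$\|\Sigma[w,f^\Omega]\|\lesssim N\Omega^{-a},\qquad\operatorname{tr}\Sigma[w,f^\Omega]\lesssim N\Omega^{1-a}.\tag{A.3}$$

Jackson's theorem approximates a smooth function uniformly within $O(m^{-q})$ by a polynomial of degree less than $m$. The approximation is linear and applies to Hilbert-valued functions. It therefore holds in root mean square for the process $V$ of Definition 1.

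In Lemmas 1 and 2, $\tau=\tau_N>0$ is bounded and $S=\tau N\to\infty$. For positive semidefinite $B$, put

$$\Lambda(B)=\tfrac12\log\det(I+\tau B).$$

This function is increasing and subadditive. It satisfies $\Lambda(B)\le\frac12\tau\operatorname{tr}B$, and $\Lambda(xB)\le x\Lambda(B)$ for $x\ge1$.

**Lemma 1.** *Let $B=\sum_l\Sigma[w_l,f_l]$ be a finite sum, with $w_l$ smooth and $f_l$ of exponent $a_l$. For smooth $g$, let $Q(\omega)=g_\omega^*(I+\tau B)^{-1}g_\omega$.*

*(a) If $g$ is a smooth multiple of $w_l$, then $\tau f_l(\omega)Q(\omega)$ is bounded uniformly in $\omega$, $\tau$ and $N$.*

*(b) If $|\omega|\to\infty$, $\omega=o(N)$ and $Sf_l(\omega)\to\phi_l<\infty$ for each $l$, then*
$$\frac{Q(\omega)}N\to\int_0^1\frac{g^2}{1+\sum_l\phi_lw_l^2}\,dt.$$

**Proof.** For real $\chi\in C_c^\infty(\mathbb R)$, put
$$\mathcal N_l(\chi)=\frac1{2\pi}\int\frac{|\hat\chi(\xi-\omega)|^2}{f_l(\xi)}\,d\xi.$$
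By (A.1), $f_l(\omega)\mathcal N_l(\chi)$ is bounded, and tends to $\int\chi^2$ as $|\omega|\to\infty$. Fourier inversion and Cauchy–Schwarz give
$$|u^*(w_l\chi)_\omega|^2\le\mathcal N_l(\chi)\,u^*\Sigma[w_l,f_l]u.$$
Now $Q(\omega)=\sup_u|u^*g_\omega|^2/\{u^*(I+\tau B)u\}$. A second use of Cauchy–Schwarz shows that, for any such functions $\chi_l$,

$$Q(\omega)\le\Big|g-\sum_lw_l\chi_l\Big|^2+\tau^{-1}\sum_l\mathcal N_l(\chi_l).\tag{A.4}$$

For (a), choose $\chi_l$ with $w_l\chi_l=g$ on $[0,1]$, and take the others to be zero.

For (b), let $k=g/(1+\sum\phi_lw_l^2)$. Take $\chi_l=0$ when $\phi_l=0$. Then (A.4) gives
$$\limsup\frac QN\le\int_0^1\Big(g-\sum w_l\chi_l\Big)^2+\sum_{\phi_l>0}\phi_l^{-1}\int\chi_l^2.$$
As $\chi_l\to\phi_lw_lk1_{[0,1]}$ in $L^2(\mathbb R)$, the right side tends to $\int_0^1gk$.

For the lower bound, use $Q\ge2\operatorname{Re}u^*g_\omega-u^*(I+\tau B)u$, with $u=\chi_\omega$ and $\chi\in C_c^\infty(0,1)$. We have
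$$u^*\Sigma[w_l,f_l]u=\frac1{2\pi}\int f_l(\omega+x)|F_l(x)|^2dx,\qquad F_l(x)=\sum_j(\chi w_l)(t_j)e^{ixt_j}.$$
For $|x|\le\pi N$, repeated summation by parts gives $|F_l(x)|\lesssim N(1+|x|)^{-q}$. By (A.1), dominated convergence and Plancherel's theorem, this range contributes $N^2f_l(\omega)\{\int\chi^2w_l^2+o(1)\}$. By (A.2) and $\omega=o(N)$, the remaining range contributes $O(N^{2-a_l})=o(N^2f_l(\omega))$. Hence
$$\liminf\frac QN\ge2\int\chi g-\int\chi^2\Big(1+\sum\phi_lw_l^2\Big).$$
Let $\chi\to k$ in $L^2[0,1]$. ∎

**Lemma 2.** *(a) Let $B$ be as in Lemma 1, and let $1<a\le a_l$ for all $l$. With $\theta=1/a$ and $W=\sum_{a_l=a}w_l^2$,*
$$S^{-\theta}\Lambda(B)\to\frac1{2\sin\pi\theta}\int_0^1W^\theta.$$

*(b) Let $B_0=\Sigma[w_0,f_0]$ and $B_1=\sum_{l\ge1}\Sigma[w_l,f]$, with finitely many smooth weights and $w_0>0$. Let $f_0$ have exponent $b$ and $f$ exponent $a>b$. Put $W=\sum_{l\ge1}w_l^2$, $\theta=(b+1-a)/b$ and $D(B)=\Lambda(B_0+B)-\Lambda(B_0)$. Then*
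$$S^{-\theta}D(B_1)\to\frac1{2b\sin\pi\theta}\int_0^1Ww_0^{2\theta-2}\quad\text{if }a<b+1,$$
$$\frac{D(B_1)}{\log S}\to\frac1{2\pi b}\int_0^1Ww_0^{-2}\quad\text{if }a=b+1,$$
*and $D(B_1)=O(1)$ if $a>b+1$.*

*(c) Let $U$ have bounded variance, and let $V$ have a smooth mean and covariance. Then $\Lambda(\operatorname{Cov}(U+V))-\Lambda(\operatorname{Cov}U)=O(S^\delta)$ for every $\delta>0$.*

**Proof.** (a) Differentiating $z\mapsto\Lambda(zB)$ gives
$$\Lambda(B)=\frac1{4\pi}\int_0^1\!\!\int\sum_l\tau f_l(\omega)\,(w_l)_\omega^*(I+z\tau B)^{-1}(w_l)_\omega\,d\omega\,dz.$$
Substitute $\omega=S^\theta x$. By Lemma 1(a) and the trivial bound $Q\lesssim N$, the integrand is at most $K\min(z^{-1},|x|^{-a})$. This is integrable on $(0,1)\times\mathbb R$. By Lemma 1(b), applied with $z\tau$, the integrand tends to
$$\int_0^1\frac{W|x|^{-a}}{1+zW|x|^{-a}}\,dt.$$
Integrate over $z$, and use $\int_0^\infty\log(1+x^{-a})\,dx=\pi/\sin\pi\theta$.

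(b) Let $J=I+\tau B_0$ and $T=\tau J^{-1/2}B_1J^{-1/2}$. Then $D(B_1)=\frac12\log\det(I+T)$, and
$$\operatorname{tr}T=\frac1{2\pi}\int\sum_{l\ge1}\tau f(\omega)\,(w_l)_\omega^*J^{-1}(w_l)_\omega\,d\omega.\tag{A.5}$$
Let $T^\Omega\le T$ be the same matrix with $f^\Omega$ in place of $f$. Then
$$\tfrac12(1-\|T^\Omega\|)\operatorname{tr}T^\Omega\le D(B_1)\le\tfrac12\operatorname{tr}T.\tag{A.6}$$
By Lemma 1(a), the integrand in (A.5) is at most $Kf(\omega)\min\{1/f_0(\omega),S\}$. For $a>b+1$, this gives $\operatorname{tr}T=O(1)$.

Suppose $a<b+1$, and substitute $\omega=S^{1/b}x$. After division by $S^{1-a/b}$, the integrand is dominated by the integrable function $K\min(|x|^{b-a},|x|^{-a})$. By Lemma 1(b), it tends to $\int_0^1W|x|^{b-a}/(|x|^b+w_0^2)\,dt$. Since
$$\int_0^\infty\frac{x^{b-a}}{x^b+w_0^2}\,dx=\frac{\pi w_0^{2\theta-2}}{b\sin\pi\theta},$$
the upper bound in (A.6) has the stated asymptotics. For the lower bound take $\Omega=\delta S^{1/b}$. By (A.3), $\|T^\Omega\|\lesssim S\Omega^{-a}\to0$. Repeat the trace computation over $|x|>\delta$, and let $\delta\downarrow0$.

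Suppose $a=b+1$, and take $\Omega=\log S$. Frequencies outside $\Omega<|\omega|<S^{1/b}/\Omega$ contribute $O(\log\log S)$ to (A.5). Along any sequence inside this range,
$$\tau f_0(\omega)\,(w_l)_\omega^*J^{-1}(w_l)_\omega\to\int_0^1w_l^2/w_0^2.$$
The upper bound here follows from (A.4), by minimizing over extensions of $w_l/w_0$. For the lower bound, note that the left side increases with $\tau$. Replace $\tau$ by the smaller value $\phi/\{Nf_0(\omega)\}$, apply Lemma 1(b), and let $\phi\to\infty$.

Since $f/f_0\sim|\omega|^{-1}$, both traces in (A.6) equal $\{(\pi b)^{-1}\int Ww_0^{-2}+o(1)\}\log S$. It remains to bound $\|T^\Omega\|$. Multiplication by a $C_c^\infty$ extension of $w_l/w_0$ acts on Fourier transforms as convolution with a Schwartz function. By (A.1) and Young's inequality, this convolution is bounded on $L^2(f_0\,d\omega)$. Thus $\Sigma[w_l,f_0]\le KB_0$. As $f^\Omega\le Kf_0/\Omega$, we get $\|T^\Omega\|\lesssim1/\Omega\to0$.

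(c) We have $\operatorname{Cov}(U+V)\le(1+S^{-1})\operatorname{Cov}U+(1+S)\operatorname{Cov}V$. By the trace bound, $\Lambda(S^{-1}\operatorname{Cov}U)=O(1)$. Split $V$ into a random polynomial of degree less than $m$ and its Jackson remainder. Bounding the first part by its rank and norm, and the second by its trace, gives
$$\Lambda\{(1+S)\operatorname{Cov}V\}\lesssim m\log S+S^2m^{-q}.$$
Take $m=\lceil S^{\delta/2}\rceil$. For the reverse inequality, replace $(U,V)$ by $(U+V,-V)$. ∎

Let $p_c$ be the density of one subject's data in class $c$, with respect to the law of $Z$ times Lebesgue measure. For a pair $c\ne d$, put
$$O_N=\int\min(p_c,p_d),\qquad\psi_N(\lambda)=-\log\int p_c^\lambda p_d^{1-\lambda},\qquad G=\operatorname{Cov}(Z^T\Delta).$$
The risk $R_N$ is within constant factors of the largest $O_N$ over all pairs.

**Lemma 3.** *(a) Under (C3), with $\tau=\sigma^{-2}$ and $0<\lambda<1$,*
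$$\psi_N(\lambda)=\Lambda\{(1-\lambda)\Gamma_c+\lambda\Gamma_d+\lambda(1-\lambda)G\}-(1-\lambda)\Lambda(\Gamma_c)-\lambda\Lambda(\Gamma_d)+O(1).$$

*(b) Suppose $k_N\to\infty$ and $\psi_N/k_N\to\Psi$ on $(0,1)$, where $\Psi$ is differentiable and attains its maximum $A$ in $(0,1)$. Then $O_N=\exp\{-(A+o(1))k_N\}$.*

*(c) $O_N\ge\frac12\exp\{-2\psi_N(1/2)\}$.*

**Proof.** (a) Put $u=\lambda(1-\lambda)$, $\Gamma_\lambda=(1-\lambda)\Gamma_c+\lambda\Gamma_d$ and $F=\sigma^2I+\Gamma_\lambda$. Given $Z$, the class means differ by $m=\alpha_c-\alpha_d+Z^T\Delta$. The Gaussian integral over $y$ equals
$$\exp\{-\tfrac u2m^TF^{-1}m-\Lambda(\Gamma_\lambda)+(1-\lambda)\Lambda(\Gamma_c)+\lambda\Lambda(\Gamma_d)\}.$$
Averaging over $m\sim N(\mu,G)$ gives the stated formula, with remainder $\frac u2\mu^T(F+uG)^{-1}\mu$. Since $F+uG\ge u(\sigma^2I+\Gamma_c+\Gamma_d+G)$, the remainder is at most half the squared RKHS norm of $\mu$.

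(b) Let $\lambda$ be a maximizer. The bound $\min(p_c,p_d)\le p_c^\lambda p_d^{1-\lambda}$ gives $O_N\le e^{-\psi_N(\lambda)}$.

Let $\tilde E$ denote expectation under the density proportional to $p_c^\lambda p_d^{1-\lambda}$, and let $\ell=\log(p_c/p_d)$. For small fixed $z$,
$$k_N^{-1}\log\tilde Ee^{z\ell}\to\Psi(\lambda)-\Psi(\lambda+z).$$
The limit is $o(|z|)$ as $z\to0$. Markov's inequality, with both signs of $z$, shows that $\ell/k_N\to0$ in probability under this density. Therefore
$$O_N\ge e^{-\psi_N(\lambda)}\tilde Ee^{-|\ell|}=e^{-(A+o(1))k_N}.$$

(c) By Cauchy–Schwarz, $(\int\sqrt{p_cp_d})^2\le\int\min(p_c,p_d)\int\max(p_c,p_d)\le2O_N$. ∎

**Proof of Theorem 1.** (a) Take $\tau=\sigma^{-2}$, so that $S=N/\sigma^2$. The first matrix in Lemma 3(a) is the covariance of
$$\sqrt{1-\lambda}\,\zeta_c+\sqrt\lambda\,\zeta_d+\sqrt{\lambda(1-\lambda)}\,Z^T\Delta.$$
By Lemma 2(c), all smooth parts $V$ may be deleted from the three determinants at a cost $o(S^\theta)$. What remains of $G$ is $\sum_l\Sigma[w_l,f]$, with $w_l=(\Upsilon^T\Delta)_l$ and $\sum w_l^2=s$.

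For an untied pair, apply Lemma 2(a) with $a=2h+1$ to each determinant. This shows that $\psi_N/S^\theta$ tends to (2.1). For a tied pair, (C4) shows that both trajectory covariances reduce to the same $B_0=\Sigma[\sqrt{\kappa_c},f_0]$. Lemma 2(b), with $W=\lambda(1-\lambda)s$, then gives (2.2).

In both cases $\Psi$ is continuous on $[0,1]$, differentiable and positive inside, and zero at the endpoints. Lemma 3(b) proves (a).

(b) Given the data, the labels are independent. For any procedure and any fixed permutation, the probability that all labels are correct is thus at most $(1-R_N)^n$. Hence
$$P(\text{exact recovery})\le C!\,e^{-nR_N}.\tag{A.7}$$
If $N\le(1-\varepsilon)N^*$, then $\mathcal E(N)\le(1-\varepsilon')\log n$ for some $\varepsilon'>0$. Along subsequences with $N\to\infty$, part (a) gives $nR_N\to\infty$. Along subsequences with $N$ bounded, Lemma 3(c) and $\psi_N(1/2)=O(N)$ give the same conclusion.

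(c) We use the main theorem of Moitra and Valiant (2010). Consider a mixture of a fixed number $C$ of Gaussians in $\mathbb R^k$, whose weights and pairwise total variation distances are at least $\delta$. With time and sample size polynomial in $k$ and $1/\delta$, their algorithm estimates every component within total variation $\delta$, up to relabelling, with probability at least $1-\delta$.

First keep only every $\lceil Ne^{-\sqrt{\log n}}\rceil$th time point. The new $N$ is $n^{o(1)}$, and is either unchanged or much larger than $N^*$.

Within each class, the grid values of $(Z_i,y_i)$ are jointly Gaussian, in dimension $k\le(p+1)N$. If the covariate vector is degenerate, use coordinates on its support, which is almost surely the affine span of the sample. By (a), the pairwise total variation distances tend to one. We may therefore run the algorithm with $\delta=n^{-\iota}$, for some $\iota>0$ depending only on $C$. Assign each subject to the fitted component with the largest density.

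Use coordinates $x$ in which the true component $d$ is standard normal. One-dimensional projections show that its fitted mean and covariance are within $O(\delta)$ of $0$ and $I$, in Euclidean and operator norm. The error in its log density is then $O\{\delta(k+|x|^2)\}$.

For a subject from any class, $x$ is Gaussian and $E|x|^2=O(N)$. This is because all classes share the law of $Z$, and the conditional covariance of $y$ is at least $\sigma^2I$. Thus $\max_i|x_i|^2=O_p(N\log n)$, and all the log-density errors are uniformly $o_p(1)$.

With probability tending to one, then, every misclassified subject of class $c$ has $p_d\ge p_c/e$ for some $d\ne c$. Under $p_c$, this inequality has probability at most $eO_N$. The number of errors is therefore bounded, with probability tending to one, by a count with expectation
$$O(nR_N)=n\exp\{-(1+o(1))\mathcal E(N)\}.\tag{A.8}$$
This tends to zero when $N\ge(1+\varepsilon)N^*$. ∎

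**Proof of Theorem 2.** Condition (C3) holds for this pair, and $\Gamma_c=\Gamma_d=B_0$ with $w_0=\sqrt{\kappa_c}$. Lemma 3(a) gives $\psi_N(\lambda)=D\{\lambda(1-\lambda)G\}+O(1)$.

Write the centred version of $Z^T\Delta$ as $U+V$, with $V$ its smooth part. By (A.4) at $\omega=0$, the quantity $\tau V^TJ^{-1}V$ is at most a constant times a squared Sobolev norm of $V/w_0$. That squared norm has finite mean. Thus
$$D(\operatorname{Cov}V)\le\tfrac12\tau E(V^TJ^{-1}V)=O(1).$$

Like $\Lambda$, the function $D$ is increasing and subadditive, and $D(xB)\le xD(B)$ for $x\ge1$. Apply
$$\operatorname{Cov}(U+V)\le(1+\delta)\operatorname{Cov}U+(1+\delta^{-1})\operatorname{Cov}V$$
to $(U,V)$ and to $(U+V,-V)$. It follows that deleting $V$ changes $\psi_N$ by at most a factor $1+\delta$ and an additive constant, for every fixed $\delta>0$.

If $H=r+1/2$, Lemma 2(b) gives $\psi_N(\lambda)/\log N\to4\lambda(1-\lambda)A$. Lemma 3(b) then gives $O_N=N^{-A+o(1)}$. If $H>r+1/2$, then $\psi_N(1/2)=O(1)$, and Lemma 3(c) gives $\inf_NO_N>0$. The claims about recovery follow from (A.7), with bounded $N$ handled as before. ∎

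**Lemma 4.** *Let $U$ have finite index $H$, and let $M\le N$. There is a jointly Gaussian decomposition $U=U^{\rm lo}+U^{\rm hi}$, in which $U^{\rm lo}$ is a polynomial of degree less than $M/2$ and*
$$E|U^{\rm hi}|^2\lesssim NM^{-2H},\qquad\|\operatorname{Cov}U^{\rm hi}\|\lesssim NM^{-2H-1}.$$
*For any $n$ copies, independent or not, $\max_i|U_i^{\rm hi}|=O_p(L\sqrt N M^{-H})$. If the index is infinite, these conclusions hold for every $H$.*

**Proof.** Split $U^\circ$ at frequency $\Omega=M/20$. The high frequencies satisfy the bounds by (A.3).

In the low frequencies, replace $e^{i\omega t}$ by the first $m=\lceil M/4\rceil$ terms of its Taylor series. The error is at most $(e\Omega/m)^m\le(e/5)^m$. Approximate $\Upsilon$ and $V$ by polynomials of degree less than $M/4$. This produces $U^{\rm lo}$, with a remainder whose pointwise second moment is $O(M^{-q})$.

The maximum bound follows from Gaussian concentration, a union bound, and $\log n\le L^2M$. ∎

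**Proof of Theorem 3.** Put
$$a=2H+1,\qquad\rho=\sqrt NM^{-H},\qquad\nu=\sqrt N(\log n)^{-H}.$$
Then $\nu\asymp\rho L^{-2H}$ and $\nu^2\gtrsim\log n$. Every positive power of $M$ grows faster than every power of $L$. Let $\mathcal P$ be the space of polynomials used in the individual fits.

*Step 1: bounds for all subjects.* If $\gamma$ is a polynomial of degree at most $M/2$, then $P(Z_i^T\gamma)=P\{(Z_i^{\rm hi})^T\gamma\}$. Approximate $\beta_c$ within $O(M^{-q})$ by such a polynomial. Now use Lemma 4, condition (2.5), and $\max_i|Z_i|=O_p(\sqrt{N\log n})$. For some $\delta>0$, with probability tending to one, the following hold for all $i$, $c$ and $\gamma\in\mathcal P$:

$$\begin{gathered}|P(Z_i^T\gamma)|\le L^2\rho\|\gamma\|_\infty,\qquad|Pg_i|\le\rho M^{-\delta},\\ |P\{Z_i^T(\beta_c-\gamma)\}|\le L^2\rho\,(\|\beta_c-\gamma\|_\infty+M^{-1}).\end{gathered}\tag{A.9}$$

Let $\mathcal V_i$ be the span of $Pg_i$, the vectors $P(Z_i^T\beta_c)$, and the vectors $P(Z_i^T\gamma)$ for $\gamma\in\mathcal P$. It has dimension at most $pL+C+1$ and is independent of $e_i$. Let $\bar e_i$ be the projection of $e_i$ onto $\mathcal V_i$. With probability tending to one,
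$$\max_i|\bar e_i|\le K\sqrt{\log n}\lesssim\nu.$$
We work on the event where all these bounds hold.

*Step 2: most individual fits are accurate.* Fix $\gamma\in\mathcal P$ with $\|\gamma\|_\infty=1$, and put $w_l=(\Upsilon^T\gamma)_l$. By Markov's inequality for polynomials, $\gamma(t)$ has norm at least $1/2$ on an interval of length $1/(4L^2)$. Hence $\sum_l|w_l|^2\gtrsim N/L^2$.

Apply (A.2) to an orthonormal basis of the $M$ removed directions. For $\Omega\le\pi N$,
$$\frac1{2\pi}\sum_l\int_{-\Omega}^{\Omega}|P(w_l)_\omega|^2d\omega\ge\frac\Omega\pi\sum_l|w_l|^2-KMN.$$
Take $\Omega$ to be a large constant times $L^2M$, which is $o(N)$. The right side is then at least $MN$. On this range $f\gtrsim\Omega^{-a}$, and the detrended smooth part of $Z$ is negligible by Jackson's theorem. Therefore
$$E|P(Z_i^T\gamma)|^2\gtrsim\rho^2L^{-2a}.$$

By Lemma 4, the covariance of $P(Z_i^T\gamma)$ has norm $O(\rho^2/M)$. Gaussian concentration gives constants $k_1,k_2>0$ such that
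$$|P(Z_i^T\gamma)|\ge2k_1\rho L^{-a}\tag{A.10}$$
except with probability $\exp(-k_2ML^{-2a})$.

The sup-norm unit sphere of $\mathcal P$ has a $1/M$-net with at most $(3M)^{pL}$ points. Call subject $i$ *regular* if (A.10) holds on this net and $|\bar e_i|\le L^2$. A subject is irregular with probability $O(L^{-3})$. So fewer than $n/L$ subjects are irregular, with probability tending to one. By (A.9), every regular subject satisfies
$$|P(Z_i^T\gamma)|\ge k_1\rho L^{-a}\|\gamma\|_\infty\qquad\text{for all }\gamma\in\mathcal P.$$

Choose $\gamma_c\in\mathcal P$ within $O(L^{-q})$ of $\beta_c$. Least squares is an orthogonal projection, so a regular subject of class $c$ satisfies
$$k_1\rho L^{-a}\|\hat\gamma_i-\gamma_c\|_\infty\le|P\{Z_i^T(\beta_c-\gamma_c)\}|+|Pg_i|+|\bar e_i|.$$
Use (A.9) and $\rho\gtrsim\sqrt M$, and take $q$ large. For large $n$,
$$\|\hat\gamma_i-\beta_c\|_\infty\le\xi,\qquad\text{where }\xi=L^{-2H-3}.$$

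*Step 3: the centres.* With probability tending to one, each class has at least $n/L$ regular subjects. Every regular subject then has radius at most $2\xi$.

Suppose that the centres chosen so far are within $3\xi$ of distinct true slopes, and that some class has no centre. The true slopes are a fixed distance apart, so the regular subjects of that class remain and the procedure continues.

The next chosen subject has radius at most $2\xi$, and its ball contains a regular fit. Its own fit is thus within $3\xi$ of some $\beta_c$. Class $c$ is new, since otherwise this subject would already have been set aside, as $6\xi<1/L$. All regular subjects of class $c$ are now set aside.

After $C$ rounds only irregular subjects remain, and the procedure stops. Hence $\hat C=C$ and, after relabelling, $\|\hat\beta_c-\beta_c\|_\infty\le3\xi$.

*Step 4: classification.* Put $u_{id}=P\{Z_i^T(\beta_d-\hat\beta_d)+g_i\}$. By (A.9), $|u_{id}|\lesssim\nu/L$. For a subject of class $c$,
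$$P(y_i-Z_i^T\hat\beta_d)=v+u_{id}+Pe_i,\qquad v=P\{Z_i^T(\beta_c-\beta_d)\}.$$
The vectors $v$, $u_{ic}$ and $u_{id}$ lie in $\mathcal V_i$. Assignment to a class $d\ne c$ therefore implies $|v+u_{id}+\bar e_i|\le|u_{ic}+\bar e_i|$. Since $|\bar e_i|\lesssim\nu$, this implies
$$|v|^2+2v^Te_i\le K\nu^2/L.\tag{A.11}$$
For a fixed pair $(c,d)$, this event involves only $Z_i$ and $e_i$. We bound its unconditional probability.

Let $S=(1+\varepsilon)N^\circ/(4\sigma^2)$ and $\tau=S/N$. Then $\tau\le1/(4\sigma^2)$ and $\tau\nu^2\asymp\log n$. By Markov's inequality, the probability of (A.11) is at most
$$e^{K\tau\nu^2/L}\,Ee^{-(\tau-2\sigma^2\tau^2)|v|^2}\le n^{o(1)}Ee^{-\tau|v|^2/2}\le n^{o(1)}e^{-\Lambda(PGP)}.$$
Eigenvalue interlacing gives
$$\Lambda(PGP)\ge\Lambda(G)-\tfrac M2\log(1+KS)=\Lambda(G)-o(\log n).$$
By Lemma 2(a), Lemma 2(c) and (2.3),
$$\Lambda(G)\sim\frac{S^\theta}{2\sin\pi\theta}\int_0^1s_{cd}^{\,\theta}\ \ge\ (1+\varepsilon)^\theta\log n.$$
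Thus (A.11) has probability $o(1/n)$. A union bound over subjects and ordered pairs completes the proof. ∎

**Proof of Proposition 1.** Let $m=\alpha_1-\alpha_2+Z^T\Delta$. For a subject of class 1, the log odds in the E-step, divided by $N$, converge in probability to
$$\tfrac12\langle m,m\rangle+\langle m,\zeta_1\rangle.$$
Under working independence, $\langle u,v\rangle=\int uv/\{\Gamma(t,t)+\sigma^2\}\,dt$. Under the second rule, $\langle u,v\rangle=\sigma^{-2}\int(\Pi u)(\Pi v)\,dt$, where $\Pi$ removes the chosen eigenfunctions.

With positive probability, $\langle m,m\rangle>0$. Otherwise $G$ would have bounded rank, so that $\Lambda(G)=O(\log N)$ for $\tau=1$, contrary to Lemma 2(a) and (c). Given such a $Z$, the variable $\langle m,\zeta_1\rangle$ is normal with positive variance. The limit is therefore negative with positive probability. ∎

**Proof of Corollary 1.** The thinning in the proof of Theorem 1(c) preserves the hypothesis. By (A.8), the number of misclassified subjects is $o_p(n^{1/2-\varepsilon/2})$. At time $t_j$, all entries of $X_iX_i^T$ and $X_iy_{ij}$ are uniformly $O_p(\log n)$. The class frequencies and normalized normal equations thus differ from their known-label versions by $o_p(n^{-1/2})$. The Lyapunov central limit theorem for the known-label versions gives both limits. ∎

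## References

Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association*, 113:1210–1218.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83:1147–1184.

Chamroukhi, F. and Nguyen, H. D. (2019). Model-based clustering and classification of functional data. *WIREs Data Mining and Knowledge Discovery*, 9:e1298.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67:4223–4238.

Chen, X. and Zhang, A. Y. (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. *Advances in Neural Information Processing Systems*, 37.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, 23:493–507.

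Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society: Series B*, 74:267–286.

Delaigle, A., Hall, P., and Pham, T. (2019). Clustering functional data into groups by using projections. *Journal of the Royal Statistical Society: Series B*, 81:271–304.

Driscoll, M. F. (1973). The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26:309–316.

Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *The Annals of Statistics*, 35:1947–1974.

Huang, M., Li, R., Wang, H., and Yao, W. (2014). Estimating mixture of Gaussian processes by kernel smoothing. *Journal of Business & Economic Statistics*, 32:259–270.

James, G. and Sugar, C. (2003). Clustering for sparsely sampled functional data. *Journal of the American Statistical Association*, 98:397–408.

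Kakizawa, Y., Shumway, R. H., and Taniguchi, M. (1998). Discrimination and clustering for multivariate time series. *Journal of the American Statistical Association*, 93:328–340.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 93–102.

Nazarov, A. I. and Nikitin, Ya. Yu. (2005). Logarithmic $L_2$-small ball asymptotics for some fractional Gaussian processes. *Theory of Probability and Its Applications*, 49:645–658.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50:2096–2126.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*. Springer, New York.

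Sakiyama, K. and Taniguchi, M. (2004). Discriminant analysis for locally stationary processes. *Journal of Multivariate Analysis*, 90:282–300.

Su, L., Wang, X., and Jin, S. (2019). Sieve estimation of time-varying panel data models with latent structures. *Journal of Business & Economic Statistics*, 37:334–349.

Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society: Series B*, 79:5–27.

Wang, S., Huang, M., Wu, X., and Yao, W. (2016). Mixture of functional linear models and its application to CO₂-GDP functional data. *Computational Statistics & Data Analysis*, 97:1–15.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109:278–295.

Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science*, 34:391–404.
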